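# The detection boundary for separated zero levels in quantile double autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile double autoregression of Zhu and Li uses a signed square root so that its scale coefficients may vanish at different quantile levels. This paper determines how small a gap between these levels can be detected from $n$ observations. We consider models of fixed order $p$ that satisfy a drift condition and have twice continuously differentiable slopes and signed-root scale coefficients, the latter with positive derivatives. A positive gap is shown to create a narrow hole in the conditional density, which makes the gap detectable far below the root-$n$ scale. Take a model with no gap, a positive Lipschitz conditional density, and slopes that are flat at the common zero level. Its detection boundary is $p\log n/(2nI)$, where $I$ is an explicit information constant. Below the boundary, every test is asymptotically powerless against suitable alternatives. Above it, a single test that needs only a bound on the slopes is consistent. For $p=1$, the constant is the stationary mean of an elementary function.

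## 1 Introduction

The double autoregressive (AR) model of Ling (2004, 2007),

$$
y_t=\sum_{j=1}^p\phi_jy_{t-j}+\varepsilon_t\Big(\omega+\sum_{j=1}^p\beta_jy_{t-j}^2\Big)^{1/2},\tag{1.1}
$$

describes both the location and the scale of a time series through its own lags. As in the quantile autoregression of Koenker and Xiao (2006), its coefficients may be allowed to depend on the quantile level. The direct way of doing so gives the $\tau$th conditional quantile

$$
\sum_{j=1}^p\phi_j(\tau)y_{t-j}+b^*(\tau)\Big(1+\sum_{j=1}^p\beta_j^*(\tau)y_{t-j}^2\Big)^{1/2}.\tag{1.2}
$$

Zhu and Li (2022) objected that all squared lags drop out of (1.2) together at the level where $b^*$ vanishes. With $S(z)=\operatorname{sgn}(z)|z|^{1/2}$, they proposed instead the quantile double AR model, whose conditional quantile is

$$
\sum_{j=1}^p\phi_j(\tau)y_{t-j}+S\Big(b(\tau)+\sum_{j=1}^p\beta_j(\tau)y_{t-j}^2\Big).\tag{1.3}
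$$

Each of $b,\beta_1,\dots,\beta_p$ may now vanish at its own level. We call the distance between the largest and the smallest of these levels the *gap*.

For the smooth models studied here, (1.3) has the form (1.2) exactly when the gap is zero. Whether data require the signed square root is therefore a question about the gap. The limit theory of Zhu and Li has rate $\sqrt n$ and excludes levels at which a scale coefficient is close to zero; their Remark 6 leaves such levels for future work. Our first contribution shows why they need different tools. All our results for model (1.3) are under the smoothness, monotonicity and drift conditions of Assumption 1.

- **(a)** Section 2 shows that a positive gap forces the conditional density to have a zero. It also forces each slope $\phi_j$ to be flat at the level where $\beta_j$ vanishes. In particular, the density condition in Assumption 4 of Zhu and Li can hold only when the gap is zero.

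Existing tests on quantile coefficient functions, such as those of Koenker and Xiao (2002) and Zhu, Tan, Zheng and Li (2023), are based on root-$n$ limit theory. Jiang, Li and Zhu (2020) test for null volatility coefficients in double AR models, which is a different hypothesis. We know of no earlier test or lower bound for the gap.

Singularities of a density can carry much more information than its quantiles (Ibragimov and Has'minskii, 1981). The hole is of this kind, but its position depends on $p$ unknown slopes. Searching for a feature at an unknown position typically costs a logarithm; see Arias-Castro, Donoho and Huo (2005), Chan and Walther (2013) and, closest to our setting, Rivera and Walther (2013) for independent data.

- **(b)** Section 3 proves that gaps below $p\log n/(2nI)$ cannot be detected. This holds at every model with a positive Lipschitz conditional density and slopes that are flat at the common zero level. We use the mixture method (Ingster and Suslina, 2003), arranged as in the resolvability argument of Han and Verdú (1993).

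- **(c)** Section 4 constructs a test that attains this boundary, including the constant, given only a bound on the slopes. It adapts the average likelihood ratio of Chan and Walther (2013). Its size tends to zero for every process with a Lipschitz conditional density that is locally bounded away from zero.

For this feature of the model, root-$n$ resolution can thus be improved by a factor of order $\sqrt n/\log n$, and no further. Section 5 evaluates the constant, Section 6 concludes, and the proofs are in the Appendix. Throughout, $p$ is fixed, $\|\cdot\|$ is the Euclidean norm, and primes on functions denote derivatives.

## 2 Zero levels of the scale coefficients

Put $g_0=S(b)$ and $g_j=S(\beta_j)$. For $x\in\mathbb R^p$, with the convention $x_0=1$, define

$$
h(u,x)=\sum_{j=0}^pg_j(u)|g_j(u)|x_j^2,\qquad Q(u,x)=\phi(u)^\top x+S(h(u,x)).
$$

A model is a collection $\theta=(\phi_1,\dots,\phi_p,g_0,\dots,g_p)$. It generates $y_t=Q(u_t,\mathbf y_{t-1})$, where $\mathbf y_t=(y_t,\dots,y_{t-p+1})^\top$ and the $u_t$ are independent standard uniform variables. The initial state $\mathbf y_0$ is fixed. Let $P_\theta$ be the law of $(y_1,\dots,y_n)$, and let $\mathcal F_t$ denote the history up to time $t$.

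**Assumption 1.**

(i) All $\phi_j$ and $g_j$ are twice continuously differentiable on $(0,1)$. Each $g_j$ has a positive derivative and a zero $\tau_j$.

(ii) For every $x$, $Q(\cdot,x)$ is an increasing bijection from $(0,1)$ onto $\mathbb R$.

(iii) For some $0<\kappa\le1$ and nonnegative $\alpha_0,\dots,\alpha_p$ with $\alpha_1+\dots+\alpha_p<1$,

$$
\int_0^1|Q(u,x)|^\kappa du\le\alpha_0+\sum_{j=1}^p\alpha_j|x_j|^\kappa\quad\text{for all }x .
$$

We call such a model *regular*. Condition (iii) is the usual drift inequality; see Cline and Pu (2004, Theorem 2.1). By Lemma 1 in the Appendix, a regular model has a unique stationary law $\mu_\theta$.

For regular models, we write $\theta_n\to\theta$ if the coefficient functions and their first two derivatives converge locally uniformly on $(0,1)$, and (iii) holds with common constants.

The gap is

$$
\delta(\theta)=\max_{0\le j\le p}\tau_j-\min_{0\le j\le p}\tau_j .
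$$

If it is zero, then (1.2) holds with $b^*=g_0$ and $\beta_j^*=(g_j/g_0)^2$, extended continuously at $\tau_0$. If it is positive, the even part of $Q(u,\cdot)$ takes both signs when $u$ lies strictly between the extreme zero levels. This is impossible in (1.2).

The null models will satisfy the following version of Zhu and Li's density condition.

**Assumption 2.** The density $f_{t-1}$ of $y_t$ given $\mathcal F_{t-1}$ is Lipschitz with a fixed constant $L$. For each $R$, there is $c_R>0$ such that $f_{t-1}(y)\ge c_R$ whenever $|y|\le R$ and $\|\mathbf y_{t-1}\|\le R$.

**Remark 1.** In model (1.1), $g_0=\sqrt\omega F^{-1}$ and $g_j=\sqrt{\beta_j}F^{-1}$, where $F$ is the distribution function of $\varepsilon_t$. Suppose that $F$ has a positive density with a bounded continuous derivative, that $\omega$ and all $\beta_j$ are positive, and that $\sum_jE(|\phi_j|+\sqrt{\beta_j}|\varepsilon_t|)^\kappa<1$. Then both assumptions hold. Normal and Student innovations are included.

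**Theorem 1.** *Let $\theta$ be regular, with gap $\delta>0$.*

*(i) $\phi_j'(\tau_j)=0$ for $1\le j\le p$.*

*(ii) For $x\in[1,2]^p$, let $u^*(x)$ be the zero of $h(\cdot,x)$, and put $y^*(x)=\phi(u^*(x))^\top x$. There are $c,C>0$ such that*

$$
P\big(|y_t-y^*(x)|\le s\mid\mathbf y_{t-1}=x\big)\le Cs^2/\delta,\qquad0<s\le c\delta .
$$

*The constants can be chosen uniformly along any sequence $\theta_n\to\theta$ with positive gaps, even if the limiting gap is zero.*

By (ii), the conditional density cannot be continuous and positive at $y^*(x)$. A regular model satisfying Assumption 2 therefore has no gap. By (i), a model with no gap can be a limit of models with positive gaps only if $\phi'(\tau_0)=0$.

## 3 A lower bound for detecting a gap

Let $\theta$ be regular with common zero level $\tau_0$, and put

$$
a_j=g_j'(\tau_0),\qquad\sigma^2(x)=\sum_{j=0}^pa_j^2x_j^2,\qquad\nu_j(x)=\frac{a_j^2x_j^2}{\sigma^2(x)} .
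$$

Suppose that the zero levels move to $\tau_0+\delta d_j$, where $d$ belongs to

$$
\mathcal D=\{d\in[0,1]^{p+1}:\min\nolimits_jd_j=0,\ \max\nolimits_jd_j=1\}.
$$

At level $\tau_0+\delta w$, the scale term is then close to $\delta\sigma(x)T(w)$, where

$$
T(w)=T_{x,d}(w)=S(H(w)),\qquad H(w)=\sum_{j=0}^p\nu_j(x)(w-d_j)|w-d_j| .
$$

Without a gap, $T$ would have slope one. Define

$$
J(x,d)=\int_{\mathbb R}\{T'(w)-1-\log T'(w)\}\,dw,\qquad I(d)=\int J(x,d)\,\mu_\theta(dx),
$$

and

$$
I=\min_{d\in\mathcal D}I(d),\qquad\delta_n^*(\theta)=\frac{p\log n}{2nI}.\tag{3.1}
$$

Lemma 2 shows that the minimum is attained and that $0<I<\infty$.

**Theorem 2.** *Let $\theta$ be regular, satisfy Assumption 2, and have $\phi'(\tau_0)=0$. Suppose that $\delta_n>0$ and $\limsup\delta_n/\delta_n^*(\theta)<1$. Then there are finite sets $\Theta_n$ of regular models with gap $\delta_n$ such that $\theta_n\to\theta$ for every choice of $\theta_n\in\Theta_n$, and*

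$$
\Big\|P_\theta-\frac1{|\Theta_n|}\sum_{\theta_n\in\Theta_n}P_{\theta_n}\Big\|_{\rm TV}\to0 .
$$

*Consequently, every sequence of tests satisfies*

$$
\liminf_{n\to\infty}\Big\{P_\theta(\text{reject})+\max_{\theta_n\in\Theta_n}P_{\theta_n}(\text{accept})\Big\}\ge1 .
$$

The boundary balances two quantities. A hole in a known position contributes about $n\delta I$ to the log-likelihood ratio. The smooth part of the density locates the $p$ slopes to within $n^{-1/2}$, while the width of the hole is close to $n^{-1}$. This leaves about $n^{p/2}$ possible positions.

**Remark 2.** The zero level itself cannot be located faster than $n^{-1/2}$. Let $\chi$ be a smooth cutoff equal to one near $\tau_0$, and replace $u$ by $u-\epsilon\chi(u)$ in all coefficient functions. The common zero moves by $\epsilon$. This amounts to changing the density of $u_t$ to $1+O(\epsilon)$, so the Kullback–Leibler divergence is $O(n\epsilon^2)$.

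**Remark 3.** It matters that Assumption 1(i) concerns the signed roots. Suppose instead that the slopes are constant and that $b,\beta_1,\dots,\beta_p$ themselves are twice continuously differentiable, with positive derivatives and a common zero. Near that zero, $\partial_uh\asymp1+\|x\|^2$. Replacing $\beta_1(u)$ by $\beta_1(u-\epsilon\chi(u))$ changes $h$ and $\partial_uh$ by $O(\epsilon)(1+\|x\|^2)$. The one-step likelihood ratio is then $1+O(\epsilon)$, so gaps of order $o(n^{-1/2})$ are undetectable. Such models violate Assumption 2 even without a gap.

## 4 A test attaining the bound

Fix a bound $M$ for the slopes, and let $\Phi_0=[-M,M]^p\cap n^{-1}\mathbb Z^p$. A dyadic number means $2^{-i}$ for an integer $i\ge0$. The test combines a scan for small gaps with a count for larger ones.

**Pilot estimate.** Let $m=\lceil n/\log n\rceil$. For $\varsigma\in\{-1,1\}^p$, put $\mathcal X_\varsigma=\{x:1<\varsigma_jx_j<2\text{ for all }j\}$. Among the times $t\le m$ with $\mathbf y_{t-1}\in\mathcal X_\varsigma$, let $\widehat F_\varsigma(\varphi)$ be the proportion with $y_t\le\varphi^\top\mathbf y_{t-1}$, taken as zero if there are no such times. Define

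$$
\widehat\phi\in\operatorname*{argmin}_{\varphi\in\Phi_0}\max_\varsigma|\widehat F_\varsigma(\varphi)-\widehat F_{-\varsigma}(\varphi)|,\qquad\Phi=\{\varphi\in\Phi_0:\|\varphi-\widehat\phi\|\le n^{-1/2}\log^2n\}.
$$

**Scan.** Let $\mathcal G$ be the class of continuous, compactly supported functions $G:\mathbb R^p\times\mathbb R\to(-1,\infty)$ with $\int G(x,v)\,dv=0$ for all $x$. Fix a sequence $G_1,G_2,\dots$ in $\mathcal G$ that contains, for every integer $R$, a uniformly dense subset of the members supported in $[-R,R]^{p+1}$.

Let $\mathcal K$ consist of the indices $k\le n$ with $\sup_x\int|vG_k(x,v)|\,dv\le\log n$. Let $\mathcal R$ consist of the dyadic numbers in $[n^{-1},n^{-2/3}]$. Define

$$
E_n=\frac1{|\Phi||\mathcal R|}\sum_{\varphi\in\Phi}\sum_{r\in\mathcal R}\sum_{k\in\mathcal K}2^{-k}\prod_{t=m+1}^n\Big\{1+G_k\Big(\mathbf y_{t-1},\frac{y_t-\varphi^\top\mathbf y_{t-1}}r\Big)\Big\}.
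$$

The scan rejects if $E_n\ge\log n$. Since each $G_k$ integrates to zero, no estimate of the conditional density is needed.

**Count.** Divide $[1,2)^p$ into cubes of side $1/\lceil\log n\rceil$. For a cube $\mathcal C$, let $N_{\mathcal C}$ count the times $t\le n$ with $\mathbf y_{t-1}\in\mathcal C$. Let $N_{\mathcal C}(\varphi,s)$ count those that also have $|y_t-\varphi^\top\mathbf y_{t-1}|\le s$. The count rejects if

$$
N_{\mathcal C}\ge n^{7/8}\quad\text{and}\quad N_{\mathcal C}(\varphi,s)\le sN_{\mathcal C}/\sqrt{\log n}\tag{4.1}
$$

for some cube $\mathcal C$, some $\varphi\in\Phi_0$ and some dyadic $s\ge n^{-3/4}$.

The test rejects when either part does.

**Theorem 3.** *(i) The rejection probability tends to zero uniformly over all processes satisfying Assumption 2 with given constants $L$ and $(c_R)$.*

*(ii) Let $\theta_n\to\theta$ be regular models. Suppose that the slopes of $\theta$ satisfy $|\phi_j|<M$ on $[\min_i\tau_i,\max_i\tau_i]$. If $\delta(\theta)>0$, or if*

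$$
\delta(\theta)=0\quad\text{and}\quad\liminf_{n\to\infty}\delta(\theta_n)/\delta_n^*(\theta)>1,
$$

*then the rejection probability under $\theta_n$ tends to one.*

Theorems 2 and 3 identify (3.1) as the exact local detection boundary. They also give a uniform statement. On any sequentially compact family of regular models obeying the slope bound, the power tends to one uniformly over gaps of at least $\delta_n$ whenever $n\delta_n/\log n\to\infty$. This follows by applying (ii) to convergent subsequences.

## 5 An example

For $z>0$, define

$$
j(z)=\frac{\pi z}{2(1+z^2)}-\frac{2z^2\log z}{z^4-1},
$$

with the continuous extensions $j(0)=0$ and $j(1)=\pi/4-1/2$.

**Corollary 1.** *Let $\theta$ be regular with no gap. If $p=1$, then $I=\int j(a_1|x|/a_0)\,\mu_\theta(dx)$. For every order $p$,*

$$
\delta_n^*(\theta)\ge\max\Big\{\frac2{\pi-2},\ \frac{\sqrt{p+1}}\pi\Big\}\,\frac{p\log n}n .
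$$

For the first-order double AR model of Remark 1, the boundary is therefore

$$
\frac{\log n}{2n\,E\,j\big(\sqrt{\beta_1/\omega}\,|y_t|\big)},
$$

with the expectation taken under the stationary law. The innovation distribution enters only through that law. Under the conditions of Theorem 2, no test detects all gaps of size $1.75\,p\log n/n$, whatever the parameter values.

## 6 Conclusion and discussion

For regular models, the freedom to separate the zero levels is what distinguishes (1.3) from (1.2). Using this freedom creates a hole in the conditional density, and (3.1) gives the exact size at which the hole becomes detectable. If the true density is smooth and positive, the data eventually distinguish it from every nearby regular model with a gap above this boundary.

The fast rate relies on the exact form of the signed square root. The test was designed to attain the asymptotic constant, and we make no claim about its computational cost or finite-sample performance. A practical version, and the optimal rate for estimating a small positive gap, remain to be studied.

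## Appendix: Technical proofs

We prove Theorems 1–3 and Corollary 1, and then three supporting lemmas. The letters $c$ and $C$ denote positive constants that do not depend on $n$. Statements involving $n$ are meant for all sufficiently large $n$.

### Proof of Theorem 1

Fix $j\ge1$. Since the gap is positive, the coordinates other than $x_j$ can be chosen so that $h(\tau_j,x)\ne0$. We have

$$
\partial_uh(u,x)=2\sum_{i=0}^p|g_i(u)|g_i'(u)x_i^2 .
$$

Neither $h(\tau_j,x)$ nor $\partial_uh(\tau_j,x)$ depends on $x_j$. Hence $\partial_uQ(\tau_j,x)$ equals $\phi_j'(\tau_j)x_j$ plus a constant. It is nonnegative for all real $x_j$, which proves (i).

For (ii), work on a compact interval containing all zero levels in its interior. For $x\in[1,2]^p$,

$$
\partial_uh(u,x)\ge c\sum_i|u-\tau_i|\ge c\delta .
$$

Thus, for $v$ at most a small multiple of $\delta$,

$$
\pm\{Q(u^*(x)\pm v,x)-y^*(x)\}\ge\sqrt{c\delta v}-Cv\ge\tfrac12\sqrt{c\delta v}.
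$$

Taking $v=4s^2/(c\delta)$ bounds the probability in (ii) by $2v$.

For $u$ between the extreme zero levels, we also have $|h(u,x)-h(u,\tilde x)|\le C\delta^2\|x-\tilde x\|$. Hence

$$
|u^*(x)-u^*(\tilde x)|\le C\delta\|x-\tilde x\|,\qquad x,\tilde x\in[1,2]^p .\tag{A.1}
$$

The constants depend only on derivative bounds on the compact interval, so they are uniform along convergent sequences. ∎

### Proof of Theorem 2

Let $d$ attain the minimum in (3.1). Write $\delta=\delta_n$, $\mu=\mu_\theta$ and $\rho=n^{-1/2}/\log n$. Choose $\gamma\in(0,1/6)$ with $n\delta I\le p(1/2-3\gamma)\log n$, and put

$$
\mathcal V=n^{\gamma-1}\mathbb Z^p\cap[-\rho,\rho]^p,\qquad N=|\mathcal V|=n^{p(1/2-\gamma)+o(1)}.
$$

All estimates below are uniform in $x$ and in $\vartheta\in\mathcal V$.

*Step 1: the alternatives.* Let $q(u)=\partial_uQ(u,x)/\sigma(x)$. The function $\bar g_j(u)=g_j(u)/(u-\tau_0)$ is positive and continuously differentiable, and

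$$
\partial_uQ=\phi'(u)^\top x+\frac{\sum_j\bar g_jg_j'x_j^2}{(\sum_j\bar g_j^2x_j^2)^{1/2}} .
$$

So $q$ is uniformly Lipschitz near $\tau_0$, and $q(\tau_0)=1$. Choose $u_0>0$ such that the window $|u-\tau_0|\le u_0$ lies in $(0,1)$ and $1/2\le q\le2$ on it.

Let $\chi:(0,1)\to[0,1]$ be smooth, equal to one near $\tau_0$, and zero outside the window. For $\vartheta\in\mathcal V$, define

$$
g_j^\vartheta(u)=g_j(u-\delta d_j\chi(u)),\qquad\phi_j^\vartheta(u)=\phi_j(u-\delta d_j\chi(u))+\vartheta_j\chi(u).
$$

The zero levels are $\tau_0+\delta d_j$, so the gap is $\delta$. Denote the corresponding objects by $h^\vartheta,Q^\vartheta,q^\vartheta$ and $P_\vartheta$.

When $|u-\tau_0|\ge2\delta$, all $g_j$ and $g_j^\vartheta$ have the same sign. The triangle inequality then bounds the change in the scale term by $C\delta\sigma(x)$. For the remaining $u$, both scale terms are $O(\delta\sigma(x))$. Therefore

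$$
|Q^\vartheta-Q|\le C\rho\,\sigma(x).\tag{A.2}
$$

Fix a large constant $K$. Call $|u-\tau_0|\le K\delta$ the inner region, and the rest of the window the outer region.

In the outer region, $g_j^\vartheta/g_j=1+O(\delta/|u-\tau_0|)$ and $(g_j^\vartheta)'/g_j'=1+O(\delta)$. Also $(\phi^\vartheta)'-\phi'=O(\rho)$. Hence, with constants independent of large $K$,

$$
q^\vartheta=q+O\big(\delta/|u-\tau_0|+\rho\big)\ge1/4 .\tag{A.3}
$$

In the inner region, write $u=\tau_0+\delta w$, and allow constants to depend on $K$. Then

$$
g_j^\vartheta=a_j\delta(w-d_j)(1+O(\delta)),\qquad(g_j^\vartheta)'=a_j(1+O(\delta)),\qquad|(\phi_j^\vartheta)'|\le C\delta|w-d_j| .
$$

The last bound uses $\phi'(\tau_0)=0$. With $A_1$ and $A_2$ as in Lemma 2,

$$
\frac{\partial_uS(h^\vartheta)}{\sigma(x)}=\frac{(1+O(\delta))A_1}{|H+O(\delta A_2^2)|^{1/2}}\ge\frac{cA_1}{A_2}\ge cA_2 .
$$

The slope term contributes only $O(\delta A_2)$ to $q^\vartheta$. So, apart from finitely many points,

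$$
q^\vartheta=\frac{(1+O(\delta))A_1}{|H+O(\delta A_2^2)|^{1/2}}>0 .\tag{A.4}
$$

By (A.3) and (A.4), $Q^\vartheta(\cdot,x)$ is strictly increasing. It agrees with $Q$ outside the window. By (A.2), the drift inequality holds with slightly larger common constants. The alternatives are thus regular and converge to $\theta$.

*Step 2: the one-step likelihood ratio.* Let $\ell_\vartheta$ be the ratio of the alternative to the null conditional density, evaluated at $y=Q^\vartheta(u,x)$. It equals one outside the window. Inside, define $\tilde u$ by $Q(\tilde u,x)=y$. Then

$$
\ell_\vartheta=q(\tilde u)/q^\vartheta(u),\qquad d\tilde u=du/\ell_\vartheta,\qquad|\tilde u-u|\le C\rho .
$$

From (A.3), (A.4) and Lemma 2(ii), with $B(w)=(\min_j|w-d_j|)^{-1/2}$,

$$
\begin{aligned}
|\ell_\vartheta-1|&\le C\big(\delta/|u-\tau_0|+\rho\big)\le1/2&&\text{in the outer region},\\
\ell_\vartheta&\le1/T'(w)+o(1)B(w)\le CB(w)&&\text{in the inner region}.
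\end{aligned}\tag{A.5}
$$

On the inner region, $q(\tilde u)=1+o(1)$. Therefore

$$
\int_{\rm in}\ell_\vartheta^{-1}du=(1+o(1))\int_{\rm in}q^\vartheta du=\delta\{T(K)-T(-K)+o(1)\}.\tag{A.6}
$$

Since $\int_0^1\ell_\vartheta^{-1}du=1$, Lemma 2(i) gives

$$
\int_{\rm out}(1-\ell_\vartheta^{-1})\,du\le\delta\{C/K+o(1)\},\tag{A.7}
$$

where $C$ does not depend on $K$.

*Step 3: the size of the true likelihood ratio.* Let $\Lambda_\vartheta=dP_\vartheta/dP_\theta$, and fix $\epsilon>0$. Under $P_\vartheta$, define $Z_t=\log(1/T'+\epsilon B)$ when $u_t$ is in the inner region, and $Z_t=\log\ell_\vartheta$ otherwise. By (A.5), $\log\Lambda_\vartheta\le\sum_tZ_t$. Put

$$
J_{K,\epsilon}(x)=\int_{-K}^K\log(1/T'+\epsilon B)\,dw .
$$

This function is bounded and continuous, by Lemma 2(ii) and dominated convergence.

On the outer region, use $\log\ell\le1-\ell^{-1}+C(\ell-1)^2$. Together with (A.5) and (A.7), this gives

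$$
E(Z_t\mid\mathcal F_{t-1})\le\delta\{J_{K,\epsilon}(\mathbf y_{t-1})+C/K+o(1)\}+C\rho^2 .
$$

Also $EZ_t^2=O(\delta+\rho^2)$ for fixed $K$ and $\epsilon$. The martingale part of $\sum_tZ_t$ is thus $O_p(\sqrt{\log n})$. Applying Lemma 1 along arbitrary sequences $\vartheta_n$, we obtain, uniformly in $\vartheta$,

$$
\log\Lambda_\vartheta\le n\delta\Big\{\int J_{K,\epsilon}\,d\mu+C/K\Big\}+o_p(\log n).
$$

By monotone convergence and Lemma 2, $\lim_{\epsilon\downarrow0}\int J_{K,\epsilon}\,d\mu\le I$. Take $K$ large and then $\epsilon$ small. The right side is at most $p(1/2-2\gamma)\log n+o_p(\log n)$. Hence

$$
\Lambda_\vartheta/N\to0\quad\text{in }P_\vartheta\text{-probability}.\tag{A.8}
$$

*Step 4: correlations between alternatives.* Now regard the ratios as functions of $(x,y)$. For $\eta\in\mathcal V\setminus\{\vartheta\}$, let

$$
c_{\vartheta\eta}(x)=E_\theta\{(\ell_\vartheta-1)(\ell_\eta-1)\mid\mathbf y_{t-1}=x\}.
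$$

Split $\ell_\vartheta-1=\zeta_\vartheta+\xi_\vartheta$, where $\zeta_\vartheta$ is the part coming from $|u-\tau_0|\le\delta\log^3n$.

On the inner region, the integral of $(\ell_\vartheta-1)^2$ under the null law is at most $\int_{\rm in}(\ell_\vartheta+\ell_\vartheta^{-1})\,du\le C\delta$. Using (A.5) on the outer region, the conditional $L^2$ norms under the null satisfy

$$
\|\zeta_\vartheta\|_2^2\le\frac{C\log n}n,\qquad\|\xi_\vartheta\|_2^2\le\frac C{n\log^2n}.
$$

The support of $\zeta_\vartheta$ lies in

$$
|y-(\phi(\tau_0)+\vartheta)^\top x|\le C\sigma(x)\log^4n/n .
$$

Put $e=(\vartheta-\eta)/\|\vartheta-\eta\|$. Since $\|\vartheta-\eta\|\ge n^{\gamma-1}$, the supports of $\zeta_\vartheta$ and $\zeta_\eta$ are disjoint unless $|e^\top x|\le n^{-\gamma/2}\sigma(x)$. The Cauchy–Schwarz inequality now gives

$$
|c_{\vartheta\eta}(x)|\le\frac C{n\sqrt{\log n}}+\frac{C\log n}n\mathbf 1\{|e^\top x|\le n^{-\gamma/2}\sigma(x)\}.\tag{A.9}
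$$

We next count the visits to this set. Let $R=n^{\gamma/(4p)}$. By Lemma 1, the expected number of times with $\sigma(\mathbf y_t)>R$ is $O(nR^{-\kappa})$. The set

$$
W_e=\{x:\sigma(x)\le R,\ |e^\top x|\le Rn^{-\gamma/2}\}
$$

has Lebesgue measure $O(n^{-\gamma/4})$.

A Lipschitz density is bounded, and $\ell_\vartheta\le3/2$ outside the inner region, which has probability $2K\delta$. Consequently,

$$
P_\vartheta(\mathbf y_t\in W_e\mid\mathcal F_{t-p})\le C(n^{-\gamma/4}+\delta).
$$

Apply Azuma's inequality along each residue class modulo $p$, and take a union bound over the at most $N$ directions $e$. With probability tending to one, every $W_e$ receives at most $Cn^{1-\gamma/4}+n^{3/4}$ visits. By (A.9),

$$
\max_{\eta\ne\vartheta}\sum_{t=1}^n|c_{\vartheta\eta}(\mathbf y_{t-1})|\to0\quad\text{in }P_\vartheta\text{-probability}.\tag{A.10}
$$

*Step 5: the mixture.* Draw $\vartheta$ uniformly from $\mathcal V$, and then draw the data from $P_\vartheta$. Let $\bar\Lambda=N^{-1}\sum_\eta\Lambda_\eta$. Choose $\epsilon_n\to0$ so slowly that the event $\mathcal E$ on which both quantities in (A.8) and (A.10) are at most $\epsilon_n$ has probability tending to one.

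Under $P_\vartheta$, the variable $\Lambda_\eta/\prod_t\{1+c_{\vartheta\eta}(\mathbf y_{t-1})\}$ has mean one. Therefore $E(\bar\Lambda\mathbf 1_{\mathcal E})\le\epsilon_n+e^{\epsilon_n}$. Since also $E(1/\bar\Lambda)\le1$,

$$
E\{(\bar\Lambda+\bar\Lambda^{-1}-2)\mathbf 1_{\mathcal E}\}\to0 .
$$

So $\bar\Lambda\to1$ in probability. The total variation distance equals $E(1-1/\bar\Lambda)^+$, and it tends to zero. ∎

### Proof of Theorem 3

If adapted indicators $\xi_t$ have conditional means $p_t$, then

$$
E\exp\Big\{\pm\sum_t\xi_t-(e^{\pm1}-1)\sum_tp_t\Big\}\le1 .\tag{A.11}
$$

*Size.* Under Assumption 2, for $k\in\mathcal K$ and $r\in\mathcal R$, the conditional mean of the $G_k$ term in $E_n$ is

$$
r\int G_k(x,v)\{f_{t-1}(\varphi^\top x+rv)-f_{t-1}(\varphi^\top x)\}\,dv\le Lr^2\log n,
$$

where $x=\mathbf y_{t-1}$. The set $\Phi$ is $\mathcal F_m$-measurable, so $E(E_n)\le\exp(Ln^{-1/3}\log n)$. By Markov's inequality, the scan rejects with probability $O(1/\log n)$.

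For the count, each visit to $\mathcal C$ contributes to $N_{\mathcal C}(\varphi,s)$ with conditional probability at least $cs$. By (A.11) with the lower sign, each event (4.1) has probability at most $\exp(-cn^{1/8})$. There are only polynomially many such events. This proves (i).

For (ii), write $\delta_n=\delta(\theta_n)$. By passing to subsequences, it suffices to treat $\delta_n>n^{-2/3}$ and $\delta_n\le n^{-2/3}$ separately.

*Larger gaps.* Let $\delta_n>n^{-2/3}$, and choose a dyadic $s$ with $\delta_n/\log n\le s\le2\delta_n/\log n$. For each cube $\mathcal C$, take a point $x_{\mathcal C}\in\mathcal C$ and a point $\varphi_{\mathcal C}\in\Phi_0$ nearest to the slope vector of $\theta_n$ at level $u^*(x_{\mathcal C})$.

By (A.1), $|y^*(x)-\varphi_{\mathcal C}^\top x|\le Cs$ on $\mathcal C$. By Theorem 1(ii), each visit contributes to $N_{\mathcal C}(\varphi_{\mathcal C},s)$ with conditional probability at most $Cs/\log n$. Hence (A.11) with the upper sign gives

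$$
P\big\{N_{\mathcal C}\ge n^{7/8},\ N_{\mathcal C}(\varphi_{\mathcal C},s)>sN_{\mathcal C}/\sqrt{\log n}\big\}\le\exp\big(-cn^{1/8}/\sqrt{\log n}\big).
$$

By Lemma 1, with probability tending to one some cube has at least $cn/\log^pn$ visits. A union bound over the cubes shows that the count rejects with probability tending to one.

*Small gaps: the pilot.* Let $\delta_n\le n^{-2/3}$. Then $\theta$ has no gap, and $n\delta_n\ge c\log n$. Let $\tau^\circ$ be the zero of $g_0$ in $\theta_n$, let $\phi^\circ$ be the slope vector at that level, and let $Q_n$ be the quantile function of $\theta_n$.

For a small fixed $u_0$, consider $2\delta_n\le|u-\tau^\circ|\le u_0$. All $g_j(u)$ then have the sign of $u-\tau^\circ$. By Theorem 1(i), the slopes differ from $\phi^\circ$ by $O(|u-\tau^\circ|^2)$. Thus, for $x\in[-2,2]^p$,

$$
c\le\frac{Q_n(u,x)-\phi^{\circ\top}x}{u-\tau^\circ}\le C .\tag{A.12}
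$$

By Lemma 1, with probability tending to one each $\mathcal X_\varsigma$ receives at least $cm$ of the first $m$ states. Azuma's inequality and a union bound over $\Phi_0$ then show that every $\widehat F_\varsigma(\varphi)$ is within $Cn^{-1/2}\log n$ of the corresponding average of conditional distribution functions.

Let $\varphi_n\in\Phi_0$ be nearest to $\phi^\circ$. By (A.12), the conditional distribution functions at $\varphi_n^\top x$ equal $\tau^\circ+O(\delta_n)$. The pilot criterion at $\varphi_n$ is therefore at most $Cn^{-1/2}\log n$.

For another $\varphi$, put $\Delta=\varphi-\phi^\circ$, and let $\varsigma$ be its sign vector, with either sign for zero coordinates. Then $\Delta^\top x\ge\|\Delta\|$ on $\mathcal X_\varsigma$ and $\Delta^\top x\le-\|\Delta\|$ on $\mathcal X_{-\varsigma}$. By (A.12), the criterion at $\varphi$ is at least

$$
c\min(\|\Delta\|,1)-Cn^{-1/2}\log n .
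$$

It follows that $\|\widehat\phi-\phi^\circ\|\le Cn^{-1/2}\log n$, and hence $\varphi_n\in\Phi$, with probability tending to one.

*Small gaps: the scan.* Choose a dyadic $r_n\in(\delta_n/2,\delta_n]$. Write the zero levels of $\theta_n$ as $\underline\tau_n+\delta_nd_{n,j}$ with $d_n\in\mathcal D$. Along a subsequence, $d_n\to d$ and $\delta_n/r_n\to c_0\in[1,2]$.

Theorem 1(i) gives $\phi'(\tau_0)=0$ in the limit model, and $\|\varphi_n-\phi^\circ\|=o(\delta_n)$. Taylor expansion therefore yields

$$
\frac{Q_n(\underline\tau_n+\delta_nw,x)-\varphi_n^\top x}{r_n}\to c_0\sigma(x)T_{x,d}(w)\tag{A.13}
$$

locally uniformly in $(x,w)$.

Fix $k$, and let $Z_t$ be the logarithm of the $t$th factor in $E_n$ for $(\varphi_n,r_n,k)$. By (A.13), monotonicity of $Q_n$ and compactness of the support of $G_k$, only a bounded range of $w$ contributes. Thus $EZ_t^2\le C\delta_n$ and, uniformly in the state,

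$$
E(Z_t\mid\mathcal F_{t-1})=\delta_n\{\Gamma_k(\mathbf y_{t-1})+o(1)\},
$$

where

$$
\Gamma_k(x)=\int\log\{1+G_k(x,c_0\sigma(x)T_{x,d}(w))\}\,dw .
$$

This function is bounded and continuous. Since $n\delta_n\to\infty$ and $m=o(n)$, Lemma 1 and Chebyshev's inequality give $\sum_{t>m}Z_t=n\delta_n\{\int\Gamma_k\,d\mu_\theta+o_p(1)\}$.

We have $|\Phi|\le(Cn^{1/2}\log^2n)^p$ and $|\mathcal R|\le C\log n$. Hence, with probability tending to one,

$$
\log E_n\ge n\delta_n\Big\{\int\Gamma_k\,d\mu_\theta+o_p(1)\Big\}-\frac p2\log n-C\log\log n .
$$

By Lemma 3, $k$ can be chosen so that the integral exceeds any given number below $I$. Since $\liminf n\delta_nI/\log n>p/2$, the scan rejects with probability tending to one. ∎

### Proof of Corollary 1

Suppose that every $d_j$ is zero or one. Let $\alpha^2$ and $\beta^2$ be the total weights $\nu_j$ at zero and at one, so that $\alpha^2+\beta^2=1$. By Lemma 2(iii), $J=-\int\log T'$.

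For $w>1$, the integrand is $\frac12\log\{1+\alpha^2\beta^2/(w-\beta^2)^2\}$. Its integral is $\alpha\beta\arctan(\beta/\alpha)+\alpha^2\log\alpha$. The range $w<0$ gives the same expression with $\alpha$ and $\beta$ exchanged.

On $(0,1)$, the integrand is

$$
\tfrac12\log|\alpha^2w^2-\beta^2(1-w)^2|-\log\{\alpha^2w+\beta^2(1-w)\}.
$$

Factoring the quadratic, its integral is $-(\alpha^2\log\alpha-\beta^2\log\beta)/(\alpha^2-\beta^2)$. Adding the three parts gives

$$
J=\frac\pi2\alpha\beta-\frac{2\alpha^2\beta^2\log(\alpha/\beta)}{\alpha^2-\beta^2}=j(\beta/\alpha).
$$

Since $j(1/z)=j(z)$, this proves the formula for $p=1$.

Next, $j(e^t)=\{\pi/4-t/(2\sinh t)\}/\cosh t$. The inequalities $t/\sinh t\ge1-t^2/6$ and $\cosh t\ge1+t^2/2$ imply $j\le\pi/4-1/2$. Hence $I\le\pi/4-1/2$ for every $p$.

Finally, taking $d$ to be the $i$th coordinate vector gives $J\le(\pi/2)\sqrt{\nu_i}$. As $\sum_i\sqrt{\nu_i}\le\sqrt{p+1}$, averaging over $i$ gives $I\le\pi/(2\sqrt{p+1})$. Substitution in (3.1) completes the proof. ∎

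### Supporting lemmas

**Lemma 1.** *A regular model $\theta$ has a unique stationary law $\mu_\theta$, which charges every nonempty open set. If $\theta_n\to\theta$, then $\sup_tE_{\theta_n}|y_t|^\kappa=O(1)$. Moreover, for any $m_n\to\infty$, the empirical distribution of $\mathbf y_0,\dots,\mathbf y_{m_n-1}$ under $\theta_n$ converges weakly to $\mu_\theta$ in probability.*

*Proof.* The function $Q(\cdot,x)$ is locally absolutely continuous and onto, so it maps null sets to null sets. Every set of positive Lebesgue measure therefore has positive transition probability. By Fubini's theorem, the same holds for the $p$-step transition of $\mathbf y_t$. The chain is thus Lebesgue irreducible. Such a chain has at most one invariant probability (Meyn and Tweedie, 1993, Chapter 10), and any invariant probability charges all nonempty open sets.

The moment bound follows from Assumption 1(iii) by induction. It makes the empirical distributions tight as random measures.

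Let $\Pi_n$ and $\Pi$ be the transition operators, and let $G$ be bounded and continuous. The average of the martingale differences $G(\mathbf y_t)-\Pi_nG(\mathbf y_{t-1})$ tends to zero in $L^2$. Also, $\Pi_nG$ converges boundedly and locally uniformly to the continuous function $\Pi G$. Using a countable determining class of functions $G$, every subsequential limit of the empirical distribution is almost surely $\Pi$-invariant. This proves both existence and convergence. ∎

**Lemma 2.** *Put*

$$
A_1=\sum_j\nu_j|w-d_j|,\qquad A_2=\Big\{\sum_j\nu_j(w-d_j)^2\Big\}^{1/2},\qquad B=\big(\min\nolimits_j|w-d_j|\big)^{-1/2}.
$$

*The following hold uniformly in $x$ and $d\in\mathcal D$.*

*(i) $|T(w)-w|\le1$. For $|w|\ge2$ and $K\ge2$, we have $0\le1-T'(w)\le Cw^{-2}$ and $T(K)-T(-K)=2K+O(1/K)$.*

*(ii) $A_2^2\le(1+|w|)A_1$ and, for almost every $w$,*

$$
1/T'=|H|^{1/2}/A_1\le A_2/A_1\le(1+|w|)^{1/2}B .
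$$

*(iii) $J=-\int\log T'\,dw$ is bounded. The minimum in (3.1) is attained and is positive.*

*Proof.* Monotonicity gives $w-1\le T(w)\le w$. For $w\notin[0,1]$,

$$
T(w)=\operatorname{sgn}(w)\{(w-\bar d)^2+V\}^{1/2},
$$

where $\bar d$ and $V$ are the mean and variance of the $d_j$ under the weights $\nu_j$. This proves (i).

Part (ii) follows from $H'=2A_1$, $|H|\le A_2^2$, $|w-d_j|\le1+|w|$ and $A_1\ge B^{-2}$.

By (i), $\int(T'-1)\,dw=0$, which gives the formula in (iii). Boundedness follows from (i) and (ii). If all $x_j\ne0$, then $T'$ is unbounded near the zero of $H$, so $J(x,d)>0$. Hence $I(d)>0$ by Lemma 1. Fatou's lemma shows that $I(d)$ is lower semicontinuous on the compact set $\mathcal D$, which completes the proof. ∎

**Lemma 3.** *For every $d\in\mathcal D$ and $c_0>0$, the functions $\Gamma_k$ in the proof of Theorem 3 satisfy $\sup_k\int\Gamma_k\,d\mu_\theta\ge I(d)$.*

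*Proof.* By density of the sequence $(G_k)$, we may take the supremum over all of $\mathcal G$. That class is preserved by rescaling $v$ by $c_0\sigma(x)$, so this factor may be dropped.

Let $\lambda(x,v)=1/T'(T^{-1}(v))$. A change of variables gives $J=\int(\lambda\log\lambda-\lambda+1)\,dv$. Define

$$
\Psi(G)=\iint\{\lambda\log(1+G)-G\}\,dv\,\mu_\theta(dx).
$$

Let $1+G$ equal $\lambda$ clipped to $[1/R,R]$ on $[-R,R]^{p+1}$, and equal one elsewhere. By monotone convergence, $\Psi(G)\to I(d)$ as $R\to\infty$. Bounded approximation then gives, for any $\epsilon>0$, a continuous compactly supported $G>-1$ with $\Psi(G)>I(d)-\epsilon$.

It remains to center $G$. Let $\psi$ be a continuous probability density supported in $[1,2]$, and put

$$
G^R(x,v)=G(x,v)-R^{-1}\psi(v/R)\int G(x,z)\,dz .
$$

For large $R$, this function belongs to $\mathcal G$. By Lemma 2(i), $\lambda(x,v)\to1$ uniformly in $x$ as $v\to\infty$. Hence $\iint\lambda\log(1+G^R)\,dv\,d\mu_\theta\to\Psi(G)$, and the claim follows. ∎
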